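\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Splitting Neurons Makes Wide Stochastic Networks Deterministic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a short proof of the theorem of Ziyin et al.\ that an optimized stochastic neural network loses its predictive variance on the training set as it grows wide. The proof has two steps: latent noise costs at most a weight decay on the next layer, and splitting a neuron in two halves its share of that cost. No limit of random variables is taken, and the outcome is a bound $C/n$ at every sufficiently large width $n$. We make explicit one condition on the noise that the original proof uses tacitly, and we show that the theorem is false without it. The same two steps cover dropout and latent variable models with a weakening prior.
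\end{abstract}

\section{Introduction}

Many neural networks inject noise into a hidden layer. Dropout does so to regularize \citep{srivastava2014}, and the variational autoencoder (VAE) does so to model a distribution \citep{kingma2014}. In both cases one wants to know how much of the noise reaches the output after training. The main theorem of \citet[Theorem~1]{ziyin2022} gives a general answer for the squared loss: at a global minimum, the variance of the prediction at each training point tends to zero as the noisy layer widens.

The original proof factorizes the layer after the noise, inserts an averaging matrix, and applies a mean-square law of large numbers. It then carries this limit through the rest of the network, deduces that the expected outputs converge, and recombines the bias and the variance.

In this work, we replace those steps with one inequality and the identity $\frac14+\frac14=\frac12$. The inequality bounds the whole loss by the squared norm of a weight matrix, so the bias that a nonlinearity creates from noise never has to be studied. The identity shrinks that norm, one neuron at a time. The complete proof is in Section~\ref{sec: no prior}. It gives an explicit rate and is not restricted to multiples of a base width. It also yields the other two theorems of \citet{ziyin2022} in a paragraph each.

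\section{Related Works}

The closest work is \citet{ziyin2022}, and we know of no other proof of their general statement. We keep their idea of comparing the minimizer with a network made by duplicating the neurons of an interpolating one. When the width is the base width times a power of two, our comparison network is theirs up to the order of the neurons. The simplification lies in how this network is reached and analyzed.

Both of our steps have precedents. The link between noise and a quadratic penalty goes back at least to \citet{bishop1995}, and for dropout followed by a linear output layer the penalty is known exactly \citep{cavazza2018,mianjy2018,arora2020}. We need only an upper bound, which holds for any Lipschitz output map. Duplicating a neuron and halving its outgoing weights is the widening operation of \citet{chen2016}; see also \citet{fukumizu2000}. For matrix factorization, \citet[Remark~2]{cavazza2018} observed that duplicating all factors halves the dropout penalty, and our second step is the same observation. They also cancelled the effect with a size-dependent dropout rate, which is the mechanism of one of our counterexamples in Section~\ref{sec: example}.

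\section{Main Result}

In this section, we set up the problem and prove the theorem. We write $|v|$ for the Euclidean norm, $W_{:j}$ for the $j$-th column of a matrix $W$, and $\|W\|^2=\sum_j|W_{:j}|^2$. Expectations are over the noise. For a random vector $Y$, we put $\Var[Y]=\E|Y-\E Y|^2$.

\subsection{Problem Setting}

For each width $n$, we are given a parametrized family of \emph{stochastic blocks}, which are random functions $z$ sending an input $x$ to $z(x)\in\R^n$. The coordinates of $z$ are its \emph{neurons}.

\begin{assumption}\label{a: head}
(\textit{A linear map and a Lipschitz head follow the noise.}) The networks of width $n$ are the random functions $f(x)=\phi(Wz(x))$. Here $z$ is any block of width $n$, $W$ is any matrix in $\R^{d\times n}$, and the \emph{head} $\phi$ is any member of a fixed family of Lipschitz maps on $\R^d$.
\end{assumption}

\begin{assumption}\label{a: copy}
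(\textit{Neurons can be copied.}) For every block $z$ of width $r$, every $n$, and every map $m:\{1,\dots,n\}\to\{1,\dots,r\}$, some block $z'$ of width $n$ satisfies $\E z'_j(x)=\E z_{m(j)}(x)$ for all $x$ and $j$. We call $z'$ a \emph{copy} of $z$.
\end{assumption}

\begin{assumption}\label{a: noise}
(\textit{Neurons are uncorrelated.}) For every block $z$ and input $x$, the coordinates of $z(x)$ have finite variances and are pairwise uncorrelated.
\end{assumption}

These are the hypotheses of \citet{ziyin2022} in lighter notation. Assumptions~\ref{a: copy} and~\ref{a: noise} carry the same numbers there. Assumption~\ref{a: head} merges their Assumptions~1 and~4, and omits the Lipschitz continuity of $z$, which we do not need.\footnote{They require the maps $u\mapsto\phi(Wu)$ to be Lipschitz. Taking $n=d$ and $W=I$ shows that $\phi$ is then Lipschitz. A bias after $W$, if present, counts as part of $\phi$.}

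Their proof uses one more fact. It asserts that averaging $k$ copies of a neuron divides its variance by $k$ \citep[Appendix~A.1]{ziyin2022}. This presumes that copying preserves variances, whereas Assumption~\ref{a: copy} concerns only means. We need the presumption only in the following weaker form.

\begin{assumption}\label{a: bounded}
(\textit{Copying keeps the noise bounded.}) For each block $z$ there is $\sigma^2<\infty$ such that, for every $n$ and $m$, the copy in Assumption~\ref{a: copy} can be chosen with $\Var[z'_j(x)]\le\sigma^2$ for all $j$ and all training inputs $x$.
\end{assumption}

This holds if copies keep their variances, and it also holds if all variances have a common bound. Section~\ref{sec: example} shows that it cannot be omitted, so we read it as part of the original theorem.

\subsection{Convergence without Prior}\label{sec: no prior}

Given training data $(x_i,y_i)_{i=1}^N$, the loss of a network is
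\[
L(f)=\sum_{i=1}^N\E|f(x_i)-y_i|^2 .
\]

\begin{definition}\label{def: over}
The model is \emph{overparametrized} at width $d^*$ if some network $\phi(Az^\circ)$ of that width satisfies $\phi(A\,\E z^\circ(x_i))=y_i$ for all $i$.
\end{definition}

\begin{theorem}\label{thm: main}
Suppose that Assumptions~\ref{a: head}--\ref{a: bounded} hold and that the model is overparametrized at width $d^*$. There is a constant $C$ such that, for every $n\ge d^*$, every global minimizer $f_n$ of $L$ at width $n$ satisfies
\[
\sum_{i=1}^N\Var[f_n(x_i)]\le\frac Cn .
\]
In particular, the variance at each training point tends to zero as $n\to\infty$.
\end{theorem}

\textit{Proof}. Take $\phi$, $A$ and $z^\circ$ from Definition~\ref{def: over}. Let $K$ be a Lipschitz constant of $\phi$, and let $\sigma^2$ be the bound of Assumption~\ref{a: bounded} for $z^\circ$. Call a pair $(W,z)$ \emph{admissible} if $z$ is a copy of $z^\circ$ obeying this bound and $W\,\E z=A\,\E z^\circ$.

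\emph{Step 1: noise costs at most a weight decay.} An admissible pair of width $n$ has $y_i=\phi(W\,\E z(x_i))$, so
\begin{equation}\label{eq: chain}
\begin{split}
\sum_i\Var[f_n(x_i)]\le L(f_n)
&\le\sum_i\E\big|\phi(Wz(x_i))-\phi(W\,\E z(x_i))\big|^2\\
&\le K^2\sum_i\Var[Wz(x_i)]\\
&=K^2\sum_{i,j}|W_{:j}|^2\Var[z_j(x_i)]\le NK^2\sigma^2\|W\|^2 .
\end{split}
\end{equation}
In order, we used that the mean is the closest constant in mean square, that $f_n$ is a minimizer, that $\phi$ is Lipschitz, that the neurons are uncorrelated, and that their variances are at most $\sigma^2$.

\emph{Step 2: splitting a neuron halves its cost.} Start at width $d^*$ with an admissible pair having $W=A$. Replace a neuron with outgoing column $a$ by two neurons of the same mean, each with column $a/2$. This leaves $W\,\E z$ unchanged, so Assumptions~\ref{a: copy} and~\ref{a: bounded} realize the result as an admissible pair that is one neuron wider. In $\|W\|^2$, the term $|a|^2$ becomes $\frac14|a|^2+\frac14|a|^2=\frac12|a|^2$.

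Split all the neurons in turn, and repeat. Every width $n\ge d^*$ is reached, $\|W\|^2$ never grows, and each full pass doubles the width and halves $\|W\|^2$. Hence, at width $n$,
\begin{equation}\label{eq: norm}
\|W\|^2\le 2d^*\|A\|^2/n .
\end{equation}
Substituting into \eqref{eq: chain} proves the theorem with $C=2d^*NK^2\sigma^2\|A\|^2$. $\square$

\begin{remark}
Theorem~1 of \citet{ziyin2022} is the limit statement along the widths $n=kd^*$. Exact minimizers are not needed: if $L(f_n)$ is within $\delta$ of the infimum, the same proof gives $C/n+\delta$. The bound $\sigma^2$ enters only in \eqref{eq: chain}, so it may depend on the width, and the variance still vanishes if $\sigma^2=o(n)$. The input dimension of the head may grow as well; see Appendix~\ref{app: bottleneck}.
\end{remark}

\subsection{Application to Dropout}

\begin{definition}
A \emph{dropout block} with keep probability $p\in(0,1)$ has neurons $z_j(x)=\epsilon_jh_j(x)$, where $h$ is deterministic. The $\epsilon_j$ are independent, equal to $1/p$ with probability $p$, and zero otherwise.
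\end{definition}

These neurons are uncorrelated, with mean $h_j(x)$ and variance $\frac{1-p}{p}h_j(x)^2$. Copying the mean therefore copies the variance, so Assumptions~\ref{a: noise} and~\ref{a: bounded} are automatic.

\begin{corollary}
Consider an overparametrized dropout model with fixed $p$ that satisfies Assumptions~\ref{a: head} and~\ref{a: copy}. Its global minimizers have variance $O(1/n)$ on the training set.
\end{corollary}

\subsection{Convergence with a Prior}

We next add a penalty that pulls the neurons towards a prior, as in a VAE.

\begin{definition}
An \emph{encoder block} has neurons
\[
z_j(x)=[Uh(x)]_j+\epsilon_j[Vh(x)+b]_j .
\]
Here $U$, $V$ and $b$ are free parameters, and $h$ is a deterministic feature map from a family that does not shrink as $n$ grows. The $\epsilon_j$ are uncorrelated, with mean $0$ and variance $1$. For $\alpha>0$, the \emph{prior-regularized loss} is
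\[
L_\alpha(f)=L(f)+n^{-\alpha}\sum_{i,j}\Big(\ell_{\rm mean}\big([Uh(x_i)]_j\big)+\ell_{\rm var}\big([Vh(x_i)+b]_j\big)\Big),
\]
where $\ell_{\rm mean}$ and $\ell_{\rm var}$ are nonnegative real functions with $\ell_{\rm mean}(0)=\ell_{\rm var}(1)=0$.
\end{definition}

\begin{theorem}\label{thm: prior}
Suppose that a model with encoder blocks satisfies Assumption~\ref{a: head} and is overparametrized at width $d^*$. If $f_n$ is a global minimizer of $L_\alpha$ at width $n$, then
\[
\sum_{i=1}^N\Var[f_n(x_i)]=O\big(n^{-\min(1,\,\alpha/2)}\big).
\]
\end{theorem}

\textit{Proof Sketch}. Stop splitting at $r\le n$ neurons, and leave the others disconnected and equal to the prior. The loss is then $O(1/r+r/n^\alpha)$, and it remains to choose $r$. Appendix~\ref{app: prior} has the details. $\square$

\begin{remark}
This contains Theorem~2 of \citet{ziyin2022}. Their proof shrinks all the means by a power of the width and expands $\ell_{\rm mean}$ near zero. Leaving neurons idle avoids both steps, and it makes differentiability of the penalty unnecessary.
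\end{remark}

\section{An Exactly Solvable Example}\label{sec: example}

One small model shows both that the rate in Theorem~\ref{thm: main} is sharp and that Assumption~\ref{a: bounded} is needed. Take the single training pair $(1,1)$, let $d=1$, and let the identity be the only head. The neurons are $z_j(x)=\epsilon_ju_jx$, with trainable $u_j\in\R$. The $\epsilon_j$ are independent dropout multipliers with keep probabilities $1/(1+\nu_j)$, so they have mean $1$ and variance $\nu_j>0$. For any choice of the $\nu_j$, this model satisfies the four printed assumptions of \citet{ziyin2022} and is overparametrized at every width.

\begin{proposition}\label{prop: example}
Let $\rho=(\sum_{j=1}^n1/\nu_j)^{-1}$. This model has a global minimizer at width $n$, and every global minimizer has variance $\rho/(1+\rho)^2$ at the training point.
\end{proposition}

The proof is in Appendix~\ref{app: example}. We apply it to three choices of noise.
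\begin{itemize}
\item If $\nu_j=\nu$ is constant, we have ordinary dropout and the variance is $n\nu/(n+\nu)^2$. The rate $1/n$ is therefore optimal.
\item If $\nu_j=n$, the variance is $1/4$ at every width. Thus Assumption~\ref{a: bounded} cannot be dropped, and the condition $\sigma^2=o(n)$ cannot be relaxed to $\sigma^2=O(n)$.
\item If $\nu_j=2^j$, the variance tends to $1/4$. The failure persists even when the noise of each neuron does not depend on the width.
\end{itemize}

\section{Discussion}

In this work, we reduced the vanishing of the predictive variance to a deterministic fact: a wider layer can pass the same mean signal through outgoing weights of smaller norm. Probability enters only in the inequality~\eqref{eq: chain}, which also shows how fast the noise must grow if the variance is to survive. Two limitations of the original theorem remain. The argument compares values of the training loss, so it says nothing about test inputs. It also does not show that a training algorithm comes close to the global minimum.

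\appendix

\section{Remaining Proofs and an Extension}

\subsection{Proof of Theorem~\ref{thm: prior}}\label{app: prior}

\textit{Proof}. Take $\phi$, $A$ and $z^\circ$ from Definition~\ref{def: over}, and write $\E z^\circ=U^\circ h$. Let $K$ be a Lipschitz constant of $\phi$, and put $B=\max_j\sum_i\ell_{\rm mean}([U^\circ h(x_i)]_j)$. Fix an integer $r$ with $d^*\le r\le n$.

Set $V=0$ and every entry of $b$ to $1$, so that each neuron has variance $1$ and all the $\ell_{\rm var}$ terms vanish. Split up to width $r$ as in Step~2, copying a neuron by repeating its row of $U$. Then add $n-r$ zero rows to $U$ and $n-r$ zero columns to $W$.

The resulting network $f$ still has $W\,\E z=A\,\E z^\circ$, so the computation in \eqref{eq: chain} gives $L(f)\le NK^2\|W\|^2$. Each of the first $r$ neurons adds at most $Bn^{-\alpha}$ to the penalty, and the others add nothing. By \eqref{eq: norm} at width $r$,
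\[
\sum_i\Var[f_n(x_i)]\le L_\alpha(f_n)\le L_\alpha(f)\le\frac{2d^*NK^2\|A\|^2}{r}+\frac{Br}{n^\alpha}.
\]
Let $\gamma=\min(1,\alpha/2)$ and $r=\max(d^*,\lceil n^\gamma\rceil)$, which is at most $n$. Since $2\gamma\le\alpha$, both terms are $O(n^{-\gamma})$. $\square$

\subsection{Proof of Proposition~\ref{prop: example}}\label{app: example}

\textit{Proof}. This is the classical inverse-variance weighting. Put $c_j=W_{1j}u_j$ and $s=\sum_jc_j$; the vector $c$ ranges over all of $\R^n$. The output $f(1)$ has mean $s$ and variance $\sum_j\nu_jc_j^2$. By the Cauchy--Schwarz inequality, this variance is at least $\rho s^2$, with equality exactly when $c_j=\rho s/\nu_j$ for all $j$. The least loss for a given $s$ is thus $(1-s)^2+\rho s^2$, which is minimized only at $s=1/(1+\rho)$. The variance there is $\rho/(1+\rho)^2$. $\square$

\subsection{Letting the Head Grow}\label{app: bottleneck}

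In Theorem~3 of \citet{ziyin2022}, the heads at width $n$ have a nondecreasing input dimension $D(n)$, and they are assumed able to ignore extra inputs. That is, for each head $\phi$ on $\R^{D(d^*)}$, some head $\phi'$ on $\R^{D(n)}$ satisfies $\phi'(u,v)=\phi(u)$.

Build $(W,z)$ as in the proof of Theorem~\ref{thm: main}, with $d=D(d^*)$. Append $D(n)-D(d^*)$ zero rows to $W$ to obtain $W'$. Then $\phi'(W'z)=\phi(Wz)$, so the comparison network is still available at width $n$. Hence \eqref{eq: chain} and \eqref{eq: norm} give the same bound $C/n$.

\end{document}
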